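# On the optimal rate for estimating the second fundamental form under centered noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

We determine how accurately a closed $d$-dimensional $C^k$ submanifold, its tangent spaces and its second fundamental form $II$ can be estimated from $n$ noisy points. We assume bounded geometry and a sampling density bounded above and below. The noise is bounded by a small constant and has conditional mean zero. Its distribution is unknown and may vary arbitrarily along the manifold. For normal noise of amplitude $\sigma$ and $k\ge3$, the minimax uniform error for $II$ is of order

$$\max\Big\{\big(\tfrac{\log n}{n}\big)^{\frac1d},\ \big(\tfrac{\sigma^2\log n}{n}\big)^{\frac1{2k+d}},\ \sigma\Big\}^{k-2}.$$

This closes, for the uniform loss, the gap left by [Aamari and Levrard, 2019] in their tubular noise model. We also treat noise that has a tangential part, and noise that is spread over many ambient directions. There the bounds again match up to constants, except in a narrow range where they differ by a power of $\log n$. No constant depends on the ambient dimension.

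**A toy example.** The last term in the rate does not decrease with $n$, and a planar calculation shows why. Put the measure $\frac12dx$ on each of the lines $y=\pm2\lambda$. Let $w(t)=a\lambda^k\sin(t/\lambda)$, with $a$ and $\lambda$ small. The normal to the graph of $w$ at $t$ reaches height $y$ at $x=t-w'(y-w)$. The first moment of $y-w$ along this normal is therefore

$$\frac12\sum_{y=\pm2\lambda}(y-w)\big(1+w'^2-w''(y-w)\big)=qw,\qquad q=3+\frac{w^2}{\lambda^2}-w'^2>0. \tag{1}$$

We cancel it by adding the mass $q\,dt$ where the normal meets the axis $y=0$. The resulting measure is centered along the normals of the wave and also along those of the axis. It can be read as a noisy version of either curve, although their curvatures differ by about $a\lambda^{k-2}$. Table 1 shows when this effect dominates.

| $\sigma$ | below $(\frac{\log n}{n})^{k/d}$ | in between | above $(\frac{\log n}{n})^{1/(2k+d-2)}$ |
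|---|---|---|---|
| Error | $(\frac{\log n}{n})^{(k-2)/d}$ | $(\frac{\sigma^2\log n}{n})^{(k-2)/(2k+d)}$ | $\sigma^{k-2}$ |

Table 1: Minimax error for $II$ under centered normal noise of small amplitude $\sigma$ (Theorems 1 and 2).

## 1 Problem statement & proof outline

[Kim et al., 2013] estimate $II$ by fitting a polynomial in local PCA coordinates. They point out that the coordinates entering the design matrix are themselves inexact, and argue that this is harmless for noiseless data. Noise changes the situation. A normal displacement moves the abscissa and the ordinate of a point together, so the design errors are correlated with the response errors. Our estimator removes this correlation by correcting the abscissae.

Fix $1\le d<\tilde d$, an integer $k\ge2$, $L\ge1$ and $0<\mu_{\min}\le\mu_{\max}$. Let $M\subset\mathbb R^{\tilde d}$ be a compact connected $d$-dimensional $C^k$ submanifold without boundary. For each $z\in M$, we assume that there is a map $u_z$ from the unit ball of $T_zM$ to $N_zM$ such that:

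- its graph lies in $M$ and contains $M\cap\mathcal B(z,1)$;
- $|D^ju_z|\le L$ for $2\le j\le k$.

Derivatives are measured in the operator norm. For $z,z'\in M$, the component of $z'-z$ in $N_zM$ then has length at most $L|z'-z|^2$. Hence

$$|z+\nu-z'|^2\ge|\nu|^2+\tfrac12|z'-z|^2\qquad\text{for }\nu\in N_zM,\ |\nu|\le\tfrac1{4L}. \tag{2}$$

In particular, the nearest-point projection $\pi$ is well defined near $M$.

We observe $n\ge2$ independent copies of $X=Y+Z$. The point $Y$ has a density on $M$ with values in $[\mu_{\min},\mu_{\max}]$. With $P_z$ the orthogonal projector onto $T_zM$, the noise satisfies

$$\mathbb E[Z\mid Y]=0,\qquad |Z|\le R,\qquad \mathbb E[ZZ^\top\mid Y]\preceq\sigma^2I,\qquad |P_YZ|\le\tau, \tag{3}$$

where $0\le\tau\le\sigma\le R$. Thus $R$ is the total amplitude, $\sigma$ the size in any one direction, and $\tau$ the tangential amplitude. All these parameters are known. Up to the values of the constants, the case $\tau=0$, $R=\sigma$ is the tubular noise model of [Aamari and Levrard, 2019].

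We extend $II_z$ to $\mathbb R^{\tilde d}$ by composing its arguments with $P_z$. For a small constant $r_0$, the losses are

$$\mathcal E_0=d_H(\widehat M,M),\qquad \mathcal E_1=\sup_z\|\widehat P(z)-P_{\pi(z)}\|,\qquad \mathcal E_2=\sup_z\|\widehat{II}(z)-II_{\pi(z)}\|.$$

Here $d_H$ is the Hausdorff distance, and $z$ ranges over all points within distance $r_0$ of $M$. When $R\le r_0$, this includes every data point. Define

$$h_*=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1d},\ \Big(\frac{R^2+\sigma^2\log n}{n}\Big)^{\frac1{2k+d}},\ \sigma,\ (\sigma\tau)^{\frac1{k+1}}\Big\}. \tag{4}$$

In both theorems, $j\in\{0,1,2\}$ and $j<k$. The positive constants $r_0,h_0,c,C$ depend only on $d,k,L,\mu_{\min},\mu_{\max}$.

**Theorem 1.** *Let $R\le r_0$, $h_*\le h\le h_0$ and $R\log n\le nh^{k+d}$. For every distribution in the model, the estimator described below satisfies*
$$\mathbb E\,\mathcal E_j\le Ch^{k-j}.$$

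**Theorem 2.** *Let $L$, $\mu_{\max}$ and $1/\mu_{\min}$ be large enough in terms of $d$ and $k$. Let $R\le r_0$, $R^2\le(\tilde d-d)\sigma^2$ and $h_*\le h_0$. For every estimator, some distribution in the model satisfies*
$$\mathbb E\,\mathcal E_j\ge c\,h_*^{k-j}.$$

The choice $h=h_*$ is allowed in Theorem 1 if $R=\sigma$ or $nh_*^d\ge\log^2n$, because $(nh_*^{k+d})^2=(nh_*^d)(nh_*^{2k+d})$. In either case **the minimax rate is exactly $h_*^{k-j}$**. Otherwise we take $h=(\log^2n/n)^{1/d}$, and the two bounds differ by a factor of order at most $(\log n)^{(k-j)/d}$.

Besides Table 1, two cases are worth noting for $k\ge3$.

- For centered noise of amplitude $\sigma$ in arbitrary directions ($\tau=\sigma=R$), the error in $II$ levels off at $\sigma^{2(k-2)/(k+1)}$.
- For normal noise with a fixed small total amplitude $R$ and $\sigma^2=R^2/(\tilde d-d)$, the rate is $n^{-(k-2)/(2k+d)}+(\tilde d-d)^{-(k-2)/2}$. A large ambient dimension helps, and the noise may be much larger than the fitting window.

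**Earlier work.** For $\tau=0$ and $R=\sigma$, [Aamari and Levrard, 2019] bound the error in $II$ at the sample points by $h^{k-2}+\sigma h^{-2}$, with $h\asymp(\log n/n)^{1/d}$. Their lower bound is $n^{-(k-2)/d}+(\sigma/n)^{(k-2)/(k+d)}$. These agree up to logarithms in the first column of Table 1, and the authors expect their estimator to be suboptimal beyond it.

[Puchkin and Spokoiny, 2022] obtain the Hausdorff rate $(\sigma^2\log n/n)^{2/(d+4)}$ for $k=2$ and nearly normal noise that vanishes fast enough with $n$.[^1] Other results specify the noise distribution. It is uniform on normal fibers in [Genovese et al., 2012], uniform on a tube in [Aizenbud and Sober, 2021], and isotropic in [Li and Yao, 2026]. [Chen et al., 2026] estimate $II$ from derivatives of the density of the noisy data.

Two of our ideas come from the theory of principal curves. Alternating projection and regression is the algorithm of [Hastie and Stuetzle, 1989]. That one distribution can have several oscillating principal curves was shown by [Duchamp and Stuetzle, 1996]. Iterative refinement of local frames is also used in [Aizenbud and Sober, 2021] and [Puchkin and Spokoiny, 2022]. We prove that a local polynomial version of the alternation contracts at all scales above a constant multiple of $\sigma$, and that oscillating examples prevent any estimator from resolving smaller scales.

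[^1]: We quote this result from memory, and recall its hypotheses as allowing amplitudes up to $n^{-2/(3d+8)}$. In the model considered here, Section 4 shows that an additional term $\sigma^2$ is unavoidable. It dominates once $\sigma>(\log n/n)^{1/(d+2)}$. None of our proofs uses that paper.

**The estimator.** Let $\epsilon_0$ be a small constant and $K$ a large one, and put $\epsilon_*=Kh$. Fix a smooth function $\chi\ge0$ on $\mathbb R^d$, supported in the open unit ball and equal to $1$ on $\mathcal B(0,\frac12)$. Split the sample into two halves.

For each point $o$ of the first half, form $\sum(X_i-o)(X_i-o)^\top$ over the first-half points in $\mathcal B(o,\epsilon_0)$. Let $T$ be the span of its top $d$ eigenvectors. This gives a *chart*, with origin $o$ and coordinates $(x,y)\in T\times T^\perp$. In this chart we use the second-half points $X_i=(x_i,y_i)$ that lie in $\mathcal B(o,10\epsilon_0)$.

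For each $x_0$ in a minimal $\epsilon_*$-net of $\mathcal B(0,\epsilon_0/2)\subset T$, we fit a polynomial $p:T\to T^\perp$ of degree less than $k$. One *step* at bandwidth $\epsilon$ has two parts.

1. *Correct the abscissae.* Find $t_i\in\mathcal B(x_0,\epsilon)$ such that $X_i$ lies in the normal space of the graph of $p$ at $t_i$:
$$t_i=F_p(t_i),\qquad F_p(t):=x_i+Dp(t)^\top\big(y_i-p(t)\big). \tag{5}$$
If there is no solution, leave the point out of this step.

2. *Refit.* Replace $p$ by
$$p^+=\arg\min_{\deg g<k}\ \sum_i\chi\Big(\frac{t_i-x_0}{\epsilon}\Big)\,|y_i-g(t_i)|^2. \tag{6}$$

Start from $p=0$ at the largest bandwidth $2^l\epsilon_*\le\epsilon_0$. Perform $\lceil k\log_2(1/h)\rceil$ steps and halve the bandwidth. Continue in this way, ending with the steps at bandwidth $\epsilon_*$.

The set $\widehat M$ is the union of the final graphs over the closed balls $\mathcal B(x_0,\epsilon_*)$. Given a query point $z$, choose a patch nearest to $z$ and solve Eq. 5 for $z$ in $\mathcal B(x_0,3\epsilon_*)$. The tangent projector and second fundamental form of the polynomial graph at that solution are $\widehat P(z)$ and $\widehat{II}(z)$.

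We use the following defaults. If a step is ill defined, or a patch leaves the unit neighborhood of the data, then $\widehat M=\{X_1\}$. A tensor that is undefined or has norm above $2L$ is replaced by $0$.

**Outline.** Let $\mathbf b(t)$ be the vector of monomials of degree less than $k$ in $(t-x_0)/\epsilon$. For a polynomial $g=Q\mathbf b$, write $\|g\|_\epsilon=\|Q\|_F$ (Frobenius norm). Let $p^*$ be the Taylor polynomial of degree $k-1$ at $x_0$ of the map whose graph is $M$. The main estimate is

$$\|p-p^*\|_\epsilon\le A\epsilon^2\quad\Longrightarrow\quad\|p^+-p^*\|_\epsilon\le\tfrac12\|p-p^*\|_\epsilon+C_1\epsilon^k. \tag{7}$$

Section 2 bounds a few empirical moments that do not involve $p$. Section 3 deduces Eq. 7 from them deterministically, so the same data can be reused at every step. Sections 4 and 5 prove Theorem 2.

In Sections 2 and 3, the constants $c,C,C_1$ do not depend on $A,K,\epsilon_0$. We first choose $A\ge1$ large. We then choose $K$ and $\epsilon_0$ so that
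$$\eta:=A\epsilon_0+\sqrt{\epsilon_0}+1/K$$
is small. Finally, we require $r_0\le\epsilon_0^2$ and $h_0\le\epsilon_0/K$.

## 2 Bounds on the local moments

**Lemma 1.** *With probability at least $1-n^{-k}$, every chart has a map $u:\mathcal B(0,20\epsilon_0)\to T^\perp$ whose graph lies in $M$ and contains $M\cap\mathcal B(o,20\epsilon_0)$, with*
$$|u|\le C\epsilon_0^2,\qquad|Du|\le C\epsilon_0,\qquad|D^ju|\le C\quad(2\le j\le k).$$
*The graphs over the balls $\mathcal B(0,\epsilon_0/2)$ cover $M$.*

*Proof.* We have $n\epsilon_0^d\ge K^d\log n$. Apply Chernoff's bound on a net of $M$ with at most $C\epsilon_0^{-d}$ points. With the stated probability, for all $z\in M$, the ball $\mathcal B(z,\epsilon_0/10)$ contains at least $cn\epsilon_0^d$ of the first-half $Y_i$, and $\mathcal B(z,2\epsilon_0)$ contains at most $Cn\epsilon_0^d$.

Write $o=Y+Z$. Every vector $X_i-o$ in the PCA sum has a component at most $C\epsilon_0^2$ in $N_YM$. For a unit vector $e\in T_YM$, consider the $Y_i$ within $\epsilon_0/10$ of the point of $M$ above $\epsilon_0e/2$. The corresponding vectors enter the sum and have $e$-component at least $\epsilon_0/3$.

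Thus the PCA matrix, divided by $n\epsilon_0^d$, is within $C\epsilon_0^3$ of a matrix with range $T_YM$ and nonzero eigenvalues at least $c\epsilon_0^2$. By the Davis–Kahan theorem, the angle between $T$ and $T_YM$ is at most $C\epsilon_0$. The inverse function theorem now gives $u$ from $u_Y$. The covering claim holds because every point of $M$ is within $\epsilon_0/10+R$ of some $o$. □

We condition on a first half for which Lemma 1 holds. For the second half we use the following form of Talagrand's inequality.

**Lemma 2 ([Bousquet, 2002]).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in a Euclidean space, with $|\xi_1|\le B$ and $\mathbb E(e\cdot\xi_1)^2\le v$ for all unit vectors $e$. With probability at least $1-\exp(-x)$,*
$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C\Big(\sqrt{n\mathbb E|\xi_1|^2}+\sqrt{nvx}+Bx\Big),$$
*where $C$ is an absolute constant.*

Fix a chart, a center $x_0$ and a bandwidth $\epsilon$. For each point in use, write $Y_i=(s_i,u(s_i))$ and split the noise into its tangential and normal parts:

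$$Z_i=\big(\zeta_i,\ Du(s_i)\zeta_i\big)+\big(-Du(s_i)^\top\rho_i,\ \rho_i\big). \tag{8}$$

Then $|\zeta_i|\le\tau$. Given $Y_i$, the vector $\rho_i$ is the image of $Z_i$ under a linear map of norm at most one. It is therefore centered, bounded by $R$, and has covariance at most $\sigma^2I$.

Let $\mathcal I$ be the set of second-half indices for which $Y_i$ lies on the graph over $\mathcal B(x_0,2\epsilon)$. All these points are in use, and $\mathbb P(i\in\mathcal I)\le C\epsilon^d$. Put

$$N=n\epsilon^d,\qquad\langle f_i\rangle=\frac1N\sum_{i\in\mathcal I}f_i,\qquad s_i'=s_i+\zeta_i,$$
$$\psi(t)=\chi\Big(\frac{t-x_0}\epsilon\Big)\mathbf b(t),\qquad\bar\sigma^2=\sigma^2+R\epsilon^k.$$

Since $\epsilon\ge Kh$, the hypotheses of Theorem 1 give $N\ge K^d\log n$ and

$$\frac R{\sqrt N}+\sigma\sqrt{\frac{\log n}N}+\frac{R\log n}N\le3\epsilon^k,\qquad\tau^2\le\sigma\tau\le\epsilon^{k+1},\qquad\tau\le\bar\sigma\le\eta\epsilon. \tag{9}$$

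**Lemma 3.** *With probability at least $1-Cn^{-k-3}$,*

$$\langle1\rangle\le C,\qquad\langle\mathbf b(s_i)\psi(s_i)^\top\rangle\succeq cI, \tag{10}$$
$$\|\langle\rho_i\psi(s_i')^\top\rangle\|_F\le C\epsilon^k, \tag{11}$$
$$\langle\rho_i\rho_i^\top\rangle\preceq C\bar\sigma^2I,\qquad\big\langle|D(u-p^*)(s_i)^\top\rho_i|^2\big\rangle\le C\bar\sigma^2\epsilon^{2k-2}. \tag{12}$$

*Proof.* We apply Lemma 2 with $x=(k+3)\log n$, using the Frobenius norm for matrices.

Eq. 10 is the usual bound for the design matrix [Audibert and Tsybakov, 2007]. The density bounds give both inequalities for the expectations. The fluctuations are at most $C\sqrt{\log n/N}\le CK^{-d/2}$.

For Eq. 11, take $\xi=\mathbb 1_{\mathcal I}\,\rho\,\psi(s')^\top$. If $\|E\|_F=1$, then $\mathbb E[|E^\top\rho|^2\mid Y]\le\sigma^2$. Hence we may take $B=CR$ and $v=C\sigma^2\epsilon^d$, and $\mathbb E|\xi|^2\le CR^2\epsilon^d$. By Eq. 9, the fluctuation of the normalized sum is at most $C\epsilon^k$.

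For its mean, note that $\mathbb E[\mathbb 1_{\mathcal I}\,\rho\,\psi(s)^\top]=0$ and $|\psi(s')-\psi(s)|\le C\tau/\epsilon$. Testing against $E$ bounds the mean of the normalized sum by $C\sigma\tau/\epsilon\le C\epsilon^k$.

For the first part of Eq. 12, take $\xi=\mathbb 1_{\mathcal I}\,\rho\rho^\top$. Its mean is at most $C\sigma^2\epsilon^dI$. Since $|\rho^\top E\rho|\le R|E\rho|$, we may take $B=R^2$ and $v=CR^2\sigma^2\epsilon^d$, and $\mathbb E|\xi|^2\le CR^4\epsilon^d$. The normalized fluctuation is at most $CR\epsilon^k$.

The scalar $\xi=\mathbb 1_{\mathcal I}\,\epsilon^{2-2k}|D(u-p^*)(s)^\top\rho|^2$ obeys the same bounds up to constants. This proves the second part. □

There are at most $n$ charts, $Cn$ centers per chart and $C\log n$ bandwidths. With probability at least $1-Cn^{-k}$, Lemmas 1 and 3 therefore hold for all of them. We work on this event.

## 3 Bound on $\|p^+-p^*\|_\epsilon$ (Eq. 7)

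Let $e=\|p-p^*\|_\epsilon\le A\epsilon^2$. On $\mathcal B(x_0,3\epsilon)$, Taylor's formula gives

$$|D^j(p-u)|\le C(e+\epsilon^k)\epsilon^{-j},\qquad j=0,1,2. \tag{13}$$

In particular, $|Dp|\le CA\epsilon_0$ and $|D^2p|\le CA$ on this ball.

**The corrected abscissae are well defined.** For a point in use we have $|y_i|\le10\epsilon_0$. Hence $F_p$ is $\frac12$-Lipschitz on $\mathcal B(x_0,3\epsilon)$. Likewise, the map $F_u$ obtained by putting $u$ in Eq. 5 is $\frac12$-Lipschitz on $\mathcal B(0,20\epsilon_0)$. By Eqs. 8 and 13,

$$|F_u(s_i)-s_i|\le2\tau\le2\eta\epsilon,\qquad|F_p-F_u|\le C\eta\epsilon\ \text{ on }\mathcal B(x_0,3\epsilon).$$

Any fixed point $t_i$ of $F_p$ in $\mathcal B(x_0,3\epsilon)$ is therefore unique and satisfies

$$|t_i-s_i|\le C\eta\epsilon. \tag{14}$$

So only indices in $\mathcal I$ can contribute to Eq. 6. Conversely, for $i\in\mathcal I$ the map $F_p$ sends $\mathcal B(s_i,\epsilon)$ into itself, and a fixed point $t_i$ exists. If it lies outside $\mathcal B(x_0,\epsilon)$, its weight is zero.

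Writing $p^+-p^*=Q^+\mathbf b$, the normal equations of Eq. 6 become

$$Q^+\Gamma=\big\langle(y_i-p^*(t_i))\,\psi(t_i)^\top\big\rangle,\qquad\Gamma=\langle\mathbf b(t_i)\psi(t_i)^\top\rangle. \tag{15}$$

Eqs. 10 and 14 give $\Gamma\succeq(c-C\eta)I$, and hence $\|\Gamma^{-1}\|\le C$.

**The correction is accurate in mean square.** Put $\Delta_i=t_i-s_i'$. By Eq. 8,

$$x_i=s_i'-Du(s_i)^\top\rho_i,\qquad y_i=p^*(s_i')+\rho_i+w_i, \tag{16}$$

where $w_i=u(s_i)+Du(s_i)\zeta_i-p^*(s_i')$. This remainder satisfies $|w_i|\le C(\epsilon^k+\tau^2)\le C\epsilon^k$.

Since $F_p$ is $\frac12$-Lipschitz, $|\Delta_i|\le2|F_p(s_i')-s_i'|$. Substituting Eq. 16 gives

$$\begin{aligned}F_p(s_i')-s_i'={}&D(p-p^*)(s_i')^\top\rho_i+\big(Dp^*(s_i')-Dp^*(s_i)\big)^\top\rho_i\\&+D(p^*-u)(s_i)^\top\rho_i+Dp(s_i')^\top\big(w_i+(p^*-p)(s_i')\big).\end{aligned}$$

By Eq. 12, $\langle|Q^\top\rho_i|^2\rangle\le C\bar\sigma^2\|Q\|_F^2$ for every matrix $Q$, including those that depend on the data. We use this to bound the root mean squares of the four terms.

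- If $p-p^*=Q\mathbf b$, the first term is at most $C|Q^\top\rho_i|/\epsilon$. It contributes $C\bar\sigma e/\epsilon$.
- The second is at most $C\tau|Q_*^\top\rho_i|$, where $Q_*$ holds the unscaled Taylor coefficients of $u$ and $\|Q_*\|_F\le C$. It contributes $C\tau\bar\sigma\le C\epsilon^{k+1/2}$, by Eq. 9.
- The third contributes $C\bar\sigma\epsilon^{k-1}$, by Eq. 12.
- The fourth contributes $CA\epsilon_0(e+\epsilon^k)$.

Since $\bar\sigma\le\eta\epsilon$, we obtain

$$\langle|\Delta_i|^2\rangle^{1/2}\le C\eta\,(e+\epsilon^k). \tag{17}$$

This argument compares the bandwidth with $\sigma$. It does not require $R\le\epsilon$.

**The refit.** By Eq. 16, $y_i-p^*(t_i)=\rho_i+O(\epsilon^k+|\Delta_i|)$. Testing against a matrix of unit Frobenius norm and applying the Cauchy–Schwarz inequality with Eq. 12, we find

$$\big\|\langle\rho_i(\psi(t_i)-\psi(s_i'))^\top\rangle\big\|_F\le C\frac{\bar\sigma}\epsilon\langle|\Delta_i|^2\rangle^{1/2}.$$

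Combining this with Eqs. 11, 15 and 17 yields

$$\|p^+-p^*\|_\epsilon\le C\epsilon^k+C\eta(e+\epsilon^k).$$

For small $\eta$ this is Eq. 7, with a constant $C_1\ge1$ independent of $A$.

**Proof of Theorem 1.** The first bandwidth exceeds $\epsilon_0/2$, so Lemma 1 gives $\|p^*\|_\epsilon\le C\epsilon^2$ there. Choose $A\ge\max(C,12C_1)$. The initial polynomial $p=0$ then satisfies the hypothesis of Eq. 7, and every step preserves it.

After the steps at bandwidth $\epsilon$,
$$\|p-p^*\|_{\epsilon/2}\le\|p-p^*\|_\epsilon\le A\epsilon^2h^k+2C_1\epsilon^k\le3C_1\epsilon^k\le A(\epsilon/2)^2.$$
The induction therefore continues down to $\epsilon_*$. By Eq. 13, every final polynomial satisfies

$$|D^j(p-u)|\le C\epsilon_*^{k-j}\quad\text{on }\mathcal B(x_0,3\epsilon_*),\qquad j=0,1,2. \tag{18}$$

Together with the covering property in Lemma 1, this gives $\mathcal E_0\le C\epsilon_*^k$.

Let $z$ be a query point. Take its nearest point on $\widehat M$, and let $z'\in M$ have the same abscissa in the chart of that patch. Then $|z-z'|\le|z-\pi(z)|+C\epsilon_*^k$. By Eq. 2,
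$$|z'-\pi(z)|^2\le C(r_0\epsilon_*^k+\epsilon_*^{2k})\le\epsilon_*^2.$$
So $\pi(z)$ has an abscissa $s\in\mathcal B(x_0,2\epsilon_*)$.

We may now treat $z$ as a data point with $\zeta=0$ and $|\rho|\le r_0$. Eq. 5 has a unique solution $t$, and
$$|t-s|\le2|F_p(s)-F_u(s)|\le C\epsilon_*^{k-1}.$$
The tangent projector $P$ of a graph is a smooth function of $Du$. Its second fundamental form sends the tangent vectors above $v,v'$ to $(I-P)(0,D^2u(v,v'))$. Eq. 18 thus gives $\mathcal E_1\le C\epsilon_*^{k-1}$ and, for $k\ge3$, $\mathcal E_2\le C\epsilon_*^{k-2}$.

Finally, $M$ is connected and has volume at most $1/\mu_{\min}$, so its diameter is bounded. With our defaults, all three losses are bounded on the exceptional event. That event has probability at most $Cn^{-k}\le Ch^k$. □

## 4 Bounding the risk from below: the terms $\sigma$ and $(\sigma\tau)^{1/(k+1)}$

Let $h$ now denote the largest of

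$$\Big(\frac{\log n}n\Big)^{\frac1d},\quad\Big(\frac{\sigma^2\log n}n\Big)^{\frac1{2k+d}},\quad\Big(\frac{R^2}n\Big)^{\frac1{2k+d}},\quad\sigma,\quad(\sigma\tau)^{\frac1{k+1}}. \tag{19}$$

Then $h\le h_*\le2h$ and $h\ge\sigma$. We treat the five cases separately. From here on, $a>0$ is a small constant depending on $d$ and $k$. Constants $C$ do not depend on $a$, while constants $c$ may.

Call two manifolds *$h$-separated* if:

- their Hausdorff distance is at least $ch^k$;
- for $j=1,2$, there is a point within $r_0$ of both at which the targets of $\mathcal E_j$ differ by at least $ch^{k-j}$.

Any estimate then has loss at least $ch^{k-j}/2$ for one of the two. In this section we construct $h$-separated manifolds that give exactly the same law of $X$. The noise will be bounded by $\sigma$, so the second and third conditions in Eq. 3 hold automatically.

**The case $h=\sigma$.** We build a closed version of the toy example. Let $\omega=\lceil40/\sigma\rceil$, $s=2/\omega$ and $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Let $\gamma_0$ be the unit circle. Let $\gamma_1=H\mathbf e+H'\mathbf e'$ be the convex curve with a support function $H$ close to $1$, to be chosen below.

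The normal of $\gamma_1$ at $\theta$ is the line $\{t\mathbf e+H'\mathbf e'\}$. It meets the circle of radius $\varrho$ at $t_\varrho=\sqrt{\varrho^2-H'^2}$. The polar angle of this point is $\theta+\arcsin(H'/\varrho)$, whose derivative is $1+H''/t_\varrho$. The angular measure on that circle therefore has first moment $m_\varrho\,d\theta$ along the normals of $\gamma_1$, where

$$m_\varrho=(t_\varrho-H)\Big(1+\frac{H''}{t_\varrho}\Big)=t_\varrho-H+H''-\frac{HH''}{t_\varrho}.$$

Define

$$U=H-t_1,\qquad V=\tfrac12(m_{1+s}+m_{1-s})-m_1=-s^2\big(\alpha(H'^2)+\kappa(H'^2)HH''\big). \tag{20}$$

Here $-2s^2\alpha(z)$ and $2s^2\kappa(z)$ are the second differences of $(\varrho^2-z)^{1/2}$ and $(\varrho^2-z)^{-1/2}$ at $\varrho=1$ with step $s$. Near $z=0$, the functions $\alpha$ and $\kappa$ have derivatives bounded uniformly in $s$. Moreover, $\alpha(0)=0$ and $\kappa(0)=1/(1-s^2)$.

Choose

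$$H(\theta)=\sqrt{1-\beta_1^2}+\frac{\beta_1}\omega\sin\omega\theta+\frac{\beta_2}{\omega^2}(1-\cos\omega\theta),$$
$$\beta_1=a\omega^{1-k},\qquad\beta_2=-\frac{\alpha(\beta_1^2)}{\kappa(\beta_1^2)\sqrt{1-\beta_1^2}}=O(\beta_1^2).$$

These choices give $U(0)=V(0)=0$. The function $H$ is symmetric about its first positive critical point $\theta_c\approx\pi/(2\omega)$. Both $U$ and $V$ depend only on $H$, $H'^2$ and $H''$, so they also vanish at $2\theta_c$.

As $2\pi$-periodic functions of $\vartheta=\omega\theta$, they satisfy

$$\frac\omega{\beta_1}U=\sin\vartheta+O(a),\qquad\frac\omega{\beta_1}V=4\sin\vartheta+O(a+s^2)$$

in the $C^1$ norm. Each therefore has exactly two zeros per period, namely the two just found. Using Cauchy's mean value theorem near these common zeros, we see that $V/U$ extends continuously, with values in $[3,5]$. Since $m_1=-U(1+H''/t_1)$ and $|H''|\le Ca$,

$$\tfrac12(m_{1+s}+m_{1-s})=qU,\qquad q:=\frac VU-1-\frac{H''}{t_1}\in[1,5]. \tag{21}$$

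Put half of the angular measure on each of the circles of radii $1\pm s$. Add the mass $q\,d\theta$ at the point $t_1\mathbf e+H'\mathbf e'$ of $\gamma_0$. Let $X$ have the normalized total measure as its law.

This law is centered along the normals of $\gamma_0$ by symmetry. It is centered along the normals of $\gamma_1$ by Eq. 21, because the added mass has displacement $-U$. In both descriptions the noise is normal and bounded by $2s$. In both, the base point has a density between two positive absolute constants.

The curvature of $\gamma_1$ is $1/(H+H'')$. It differs from $1$ by $O(a)$ in $C^{k-2}$, so $\gamma_1$ has uniformly bounded $C^k$ geometry. The two curves differ as follows:

- their Hausdorff distance is of order $\beta_1/\omega=a\omega^{-k}$;
- at $\theta=0$ they cross at an angle of order $\beta_1=a\omega^{1-k}$;
- on their common normal at $\theta_c$, their curvatures differ by order $\beta_1\omega=a\omega^{2-k}$.

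Dilate the picture by $10$, so that the noise is at most $20s\le\sigma$. This settles $d=1$. For $d\ge2$, translate its center to $(30,0)$ and map $(x,y)$ to $(x\Omega,y)\in\mathbb R^{d+1}$, with $\Omega$ independent and uniform on $S^{d-1}$. The normals of a hypersurface of revolution lie in its meridian planes, so the noise remains normal and centered. We obtain two $\sigma$-separated members of the model with the same law of $X$.

**A flat base manifold.** For the remaining cases, fix a large smooth closed hypersurface $M_0\subset\mathbb R^{d+1}$ that contains $[-2,2]^d\times\{0\}$. Give it the uniform distribution. We perturb it by $(x,0)\mapsto(x,w(x))$, with $w$ supported in $[0,1]^d$. Perturbations of small $C^k$ norm remain in the model, given our assumptions on $L,\mu_{\min},\mu_{\max}$. Fix a nonzero smooth function $\phi$ supported in $[\frac14,\frac34]^d$.

Suppose that two perturbations satisfy $|D^iw|,|D^i\tilde w|=O(h^{k-i})$ for $i\le3$, and $\sup|D^j(w-\tilde w)|\ge ch^{k-j}$ for $j\le2$. They are then $h$-separated for small $h$. Indeed, projecting from one graph to the other moves the abscissa by $O(h^{2k-1})$. Also, $Dw$ and $D^2w$ give the tilt of the tangent space and the form $II$ up to relative errors $O(h^{k-1})$.

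**The case $h=(\sigma\tau)^{1/(k+1)}$.** Put $W=ah^{k+1}\phi(x/h)$, $w=\partial_1W$ and $s=\sigma/2$. Since $h^k\le\sigma$, we have $|w|\le Cas$. There is no noise outside the cell $[0,h]^d$.

In the first model, on this cell, $Y=(x,w(x))$ and $Z=(0,\pm s)$ with equal probabilities. The tangential part of $Z$ is at most
$$s|Dw|\le Ca\sigma h^{k-1}=Ca\tau\sigma^2/h^2\le\tau.$$

We now generate the same law from $M_0$. Define a diffeomorphism $\Theta$ of the cell, changing only the first coordinate, by
$$s\,\Theta_1(x)-W(\Theta(x))=s\,x_1+W(x).$$
It is the identity near the boundary of the cell, and

$$|\Theta(x)-x|\le Ca\tau,\qquad g(x):=\partial_1\Theta_1(x)=\frac{s+w(x)}{s-w(\Theta(x))}=1+O(a).$$

Pair the upper point $(x,s+w(x))$, of mass $\frac12dx$, with the lower point $(\Theta(x),w(\Theta(x))-s)$, of mass $\frac12g\,dx$. Up to the constant density of $M_0$, these pairs make up the law of $X$ on the cell.

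By the formula for $g$, each pair has its barycenter at height zero. The abscissa of the barycenter is
$$x+\frac g{1+g}\big(\Theta(x)-x\big).$$
Since $|\partial_1g|\le Cah^{k-1}/s$, this map is a diffeomorphism of the cell with Jacobian $1+O(a)$.

Take the barycenter as the new $Y$. Its density is within a factor $1+O(a)$ of the uniform one. The new noise is centered and bounded by $\sigma$, and its tangential part is at most $Ca\tau\le\tau$. The two manifolds are $h$-separated, which completes this case.

## 5 Bounding the risk from below: the terms that depend on $n$

We use noise that is exactly normal. Let $1\le m\le R^2/\sigma^2$, so that $m\le\tilde d-d$. Let $w$ be $\mathbb R^m$-valued and supported in the middle of a cube of side $h$. On this cube take

$$X=\big(t-Dw(t)^\top r,\ w(t)+r\big), \tag{22}$$

where $t$ is uniform and $r\in\mathbb R^m$ is independent of $t$. The coordinates of $2r/\sigma$ are i.i.d. Their density is the square of a fixed smooth even function supported in $[-1,1]$. If $|Dw|\le1$, this noise satisfies Eq. 3 with no tangential part. Let $\mathcal P_w$ be the law of $X$.

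**Lemma 4.** *Let $0<\sigma\le h$, and suppose that $|D^i(w+\lambda v)|\le h^{k-i}$ for $i\le3$ and $\lambda\in[0,1]$. Suppose that $v$ takes its values in one coordinate axis, with $|D^iv|\le\beta h^{-i}$ for $i\le2$. Then the Hellinger distance between $\mathcal P_w$ and $\mathcal P_{w+v}$ is at most $C\beta/\sigma$.*

*Proof.* Write $w$ for $w+\lambda v$, and let $\Phi$ be the density of $r$. Since $R$ and $h$ are small, the map in Eq. 22 is injective. The density of $X$ is $h^{-d}\Phi(r)/\det J$, where
$$J=I+Dw^\top Dw-r\cdot D^2w$$
is close to the identity. The square root of this density is smooth in $\lambda$. It thus suffices to bound the $L^2$ norm of the score by $C\beta/\sigma$.

Differentiating Eq. 22 in $\lambda$ at fixed $X$ gives
$$\dot r=-v-Dw\,\dot t,\qquad J\dot t=Dv^\top r-Dw^\top v.$$
Only one coordinate of $r$ enters $Dv^\top r$, so $|Dv^\top r|\le\beta\sigma/h\le\beta$. Hence $|\dot t|+|\dot r|\le C\beta$.

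The score is $\nabla\log\Phi\cdot\dot r-\operatorname{tr}(J^{-1}\dot J)$. The coordinates of $\nabla\log\Phi$ are independent and centered, with variance $C/\sigma^2$, and they are independent of $t$. The first term is bounded by
$$|\nabla\log\Phi\cdot v(t)|+C\beta\,|Dw(t)^\top\nabla\log\Phi|,$$
whose $L^2$ norm is at most $C\beta/\sigma$. For the second term,
$$|\dot J|\le C\beta\big(1+\sigma h^{-2}+Rh^{k-3}\big)\le C\beta/h\le C\beta/\sigma.\qquad\square$$

We use the standard testing inequalities of [Tsybakov, 2009, Chapter 2]. In particular, for two equally likely laws with Hellinger affinity $\mathcal A$, every test based on $l$ samples errs with probability at least $\mathcal A^{2l}/4$.

**The case $h=(R^2/n)^{1/(2k+d)}$.** Let $m=\lfloor R^2/\sigma^2\rfloor$ and
$$w_\theta=ah^km^{-1/2}\phi(x/h)\,\theta,\qquad\theta\in\{0,1\}^m.$$
Use Eq. 22 on $[0,h]^d$ and no noise elsewhere. Suppose that $\theta$ and $\theta'$ differ in one coordinate. By Lemma 4, the squared Hellinger distance between their laws is at most
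$$\frac{Ca^2h^{2k+d}}{m\sigma^2}\le\frac{Ca^2}n.$$
For small $a$, the laws of the two samples are within total variation $\frac12$.

By Assouad's lemma, under the uniform prior any decoder misses at least $m/4$ coordinates on average. It therefore misses at least $m/8$ with probability at least $\frac18$. Parameters at this Hamming distance give $h$-separated manifolds. Decoding by the parameter of smallest loss now gives $\mathbb E\,\mathcal E_j\ge ch^{k-j}$.

**The two logarithmic cases.** Place $S=\lfloor1/\ell\rfloor^d$ disjoint cells of side $\ell$ in $[0,1]^d$. Independently in each cell, insert a translate of $a\ell^k\phi(x/\ell)$ with probability $\frac12$.

Reveal to the estimator the cell of every $Y_i$. These labels are independent of the bits, and given the labels the cells are independent experiments. At least $S/2$ cells contain at most $2n/S\le Cn\ell^d$ points.

- If $h=(\log n/n)^{1/d}$, take $\ell=ah$ and no noise. The two laws in a cell agree outside the bump, so their affinity is at least $\frac12$.
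- If $h=(\sigma^2\log n/n)^{1/(2k+d)}$, take $\ell=h$ and use Eq. 22 with $m=1$ in every cell. By Lemma 4, the affinity is at least $1-Ca^2h^{2k}/\sigma^2$. Here $h^{2k}/\sigma^2=\log n/(nh^d)\le1$.

In both cases, each of these $S/2$ bits has Bayes error at least $\frac14n^{-Ca}$. Also $S\ge n^\gamma$ for some $\gamma=\gamma(d,k)>0$. The probability of recovering all the bits is thus at most
$$\big(1-\tfrac14n^{-Ca}\big)^{S/2}\le\tfrac12,$$
once $a$ is small and $n$ is large. The latter is ensured by $h_*\le h_0$.

Distinct bit patterns give $h$-separated manifolds, so again $\mathbb E\,\mathcal E_j\ge ch^{k-j}$. All five cases in Eq. 19 are now covered, and Theorem 2 follows. □
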